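# PowerMLP Approximates KAN with a Square Root of the Parameters

Claude

*Autonomous unpublished manuscript*

## Abstract

Qiu et al. (2025) introduced PowerMLP as a substitute for the Kolmogorov-Arnold Network (KAN). Their main theorem converts a KAN of width $w$, grid size $G$, order $k$ and $p$ nonzero parameters into a PowerMLP of width $w^2(G+k)$ with $p$ nonzero parameters. We show that order $p$ parameters are needed for exact equality, but far fewer suffice for accurate approximation. For fixed depth, order and input dimension, every such KAN is uniformly within $\varepsilon$ on a cube of a PowerMLP with width $O(\lambda)$ and $O((w+\sqrt p)\lambda^4)$ nonzero parameters. Here $\lambda$ is logarithmic in $1/\varepsilon$ and in the size and scale of the KAN. Every edge may have its own knots and a SiLU term. If the edges leaving each node share a grid, constant width and $O(w\sqrt{(G+\lambda)\lambda})$ parameters suffice. For dense KANs and ReLU-$k$ networks with $k\ge2$, the first bound is optimal up to powers of $\lambda$, and the second is optimal up to a constant over a wide range of $\varepsilon$. The saving requires greater depth and high-precision weights. We also give a tradeoff that covers all intermediate depths.

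## 1 Introduction

One way to compare two network architectures is to ask how many parameters one needs in order to imitate the other. A KAN (Liu et al. 2024) carries a spline on every edge, so a dense layer of width $w$ and grid size $G$ has about $w^2G$ coefficients. A PowerMLP (Qiu et al. 2025) has fixed activations on its nodes. Theorem 2 of Qiu et al. states that

$$\mathcal K_{d,w,k,G,p}\subset\mathcal P_{d,\,w^2(G+k),\,k,\,p},$$

where the indices of $\mathcal P$ are depth, width, order and number of nonzero parameters. This conversion, like every other one we know of, spends at least one weight on each spline coefficient.

For exact equality this cost is unavoidable up to a constant (Theorem 7(c)). For approximation there is room to do better, because a deep network can look up one of $G$ numbers with about $\sqrt G$ weights. However, doing so on every edge still costs about $w^2\sqrt G$ per layer.

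Such a lookup has two stages: selecting a long constant, and taking remainders to extract a few of its digits. Taking remainders is compatible with addition and multiplication. We use this to postpone the second stage and perform it only once for a whole KAN layer. The cost of a dense layer then falls to about $w\sqrt G$, the square root of its parameter count.

Table 1 summarizes the results. Theorem 4 treats all KANs, including sparse ones. Theorem 6 removes the logarithmic losses for shared grids. Theorem 7 gives lower bounds.

| Result | Error | Depth | Width | Nonzero parameters |
|---|---|---|---|---|
| Qiu et al.; Wang et al. (splines only) | $0$ | $O(1)$ | $O(p)$ | $O(p)$ |
| Theorem 4, $1\le L\le\sqrt p$ | $\varepsilon$ | $\tilde O(L)$ | $\tilde O(p/L^2)$ | $\tilde O(p/L)$ |
| Theorem 4, largest $L$ | $\varepsilon$ | $\tilde O(\sqrt p)$ | $O(\lambda)$ | $\tilde O(\sqrt p)$ |
| Theorem 6, shared grids, $G\ge\lambda$ | $\varepsilon$ | $O(\sqrt{p\lambda})$ | $O(1)$ | $O(\sqrt{p\lambda})$ |
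| Theorem 7(a), ReLU-$k$ MLPs, $\varepsilon\ge2^{-p}$ | $\varepsilon$ | any | any | $\Omega(\sqrt{p\log(1/\varepsilon)})$ |

*Table 1: Converting dense KANs of fixed depth, for which $p\asymp w^2G$. The notation $\tilde O$ hides powers of $\lambda$.*

## 2 Related Work

**From KAN to MLP.** Wang et al. (2025) represent spline-only KANs exactly by ReLU-$k$ networks of width $(G+2k+1)w^2$, and leave open whether deeper networks can be more economical. Schoots et al. (2025) and Su and Liu (2026) study exact conversions in the piecewise linear case. Ni et al. (2026) bound the total number of weights after conversion, zeros included, by the square of the KAN's parameter count.

**Bit Extraction.** Storing many digits in one weight is a classical device in VC-dimension theory (Koiran and Sontag 1997; Bartlett, Maiorov and Meir 1998). It gives square-root savings for approximating continuous functions (Yarotsky 2018) and for memorization (Vardi, Yehudai and Shamir 2022a). The closest simulation result is that of Vardi, Yehudai and Shamir (2022b). They approximate a ReLU network of width $w$ and depth $d$, with high probability over the input, by a narrow network with $\tilde O(w^2d^2)$ parameters. We borrow their idea of holding a whole layer in one number. Their simulation visits the weights one at a time, so it does not reduce the parameter count.

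**Packed Arithmetic.** Packing integers to speed up matrix products is well known (Dumas, Fousse and Salvy 2008; Lürwer-Brüggemeier and Ziegler 2008). Running many computations at once through the Chinese remainder theorem is standard in homomorphic encryption (Cheon et al. 2013; Smart and Vercauteren 2014). We decode with remainder trees (Borodin and Moenck 1974). Shifted grids go back to Kolmogorov (1957), and Lu et al. (2021) use shifts to make bit extraction uniformly accurate. Our lower bound uses the counting method of Goldberg and Jerrum (1995). What is new here is the joint evaluation of all the splines in a layer (Lemmas 3 and 5) and the resulting optimal conversion rates.

**This Paper vs. the PowerMLP Theorem.** We quoted the theorem of Qiu et al. as printed, and we do not use it. Its proof moves a mixing matrix into the following layer. That step is valid for the spline branch, but not for the SiLU branch. Our proofs handle the SiLU branch directly.

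## 3 Preliminaries

We write $[m]=\{0,\dots,m-1\}$ and take logarithms to base 2. Networks have $n$ inputs and one output. Unless stated otherwise, implied constants depend only on $n$ and the order $k\ge1$. Throughout, $0<\varepsilon\le1/5$.

### 3.1 Spline Function

A $(k,G)$-grid is a sequence $t_{-k}<\dots<t_{G+k}$. A $(k,G)$-spline is a sum $\sum_{j=-k}^{G-1}c_jB_j$, where $B_j$ is the normalized B-spline of degree $k$ with knots $t_j,\dots,t_{j+k+1}$. We use three standard facts (de Boor 1978).

- $B_j$ is continuous, positive on $(t_j,t_{j+k+1})$, and zero elsewhere.
- A spline is bounded by $\max|c_j|$, and its Lipschitz constant is at most $2\max|c_j|/\min(t_{j+1}-t_j)$.
- If $\mathcal A$ is affine, then $\sum_{j=-k}^{0}\mathcal A\big((t_{j+1}+\dots+t_{j+k})/k\big)B_j=\mathcal A$ on $[t_0,t_1]$.

### 3.2 KAN and PowerMLP

Let $b(x)=x/(1+e^{-x})$ and $\sigma_k(x)=\max(0,x)^k$.

**Definition 1 (KAN).** A KAN of depth $d$ is a composition $\Phi_{d-1}\circ\dots\circ\Phi_0$ of layers

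$$\Phi_\ell(\mathbf x)_q=\sum_i\big(u_{\ell,q,i}\,b(x_i)+\psi_{\ell,q,i}(x_i)\big),$$

where each $\psi_{\ell,q,i}$ is a $(k,G)$-spline on its own grid. Its parameters are the $u$'s and the spline coefficients. Its width is the largest input dimension of a layer. It is *spline-only* if every $u$ is zero. It has *shared grids* if edges leaving the same node use the same grid. These grids may be nonuniform and may differ between nodes.

**Definition 2 (PowerMLP).** A PowerMLP of order $k$ has hidden layers $\mathbf x\mapsto\alpha\,b(\mathbf x)+\sigma_k(\omega\mathbf x+\gamma)$ and an affine last layer. It is a *ReLU-$k$ MLP* if every matrix $\alpha$ is zero. The class $\mathcal P_{D,W,k,P}$ consists of those with depth at most $D$, width at most $W$, and at most $P$ nonzero weights and biases.

We work on a cube $[-E,E]^n$. A KAN has *scale* $M\ge\max(1,E)$ if on every edge $|u|\le M$, $|\psi(0)|\le M$, and $\psi$ is $M$-Lipschitz. Every KAN has a finite scale. For example, if $E$, the parameters and the inverse knot gaps are bounded in absolute value by $M_0\ge1$, then $M=2M_0^2$ works.

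Let $\mathcal K^M_{d,w,k,G,p}$ be the class of KANs of scale $M$ with depth at most $d$, width at most $w$, and at most $p$ nonzero parameters. Put

$$\lambda=\big\lceil d\log(2wM)+\log(G/\varepsilon)\big\rceil .$$

We write $\mathcal F\subset_\varepsilon\mathcal G$ if every member of $\mathcal F$ is within $\varepsilon$ of some member of $\mathcal G$, uniformly on the cube.

## 4 Compressing KAN into PowerMLP

Section 4.1 reduces the conversion to a problem about integers. Section 4.2 solves that problem for arbitrary grids, and Section 4.3 solves it more efficiently for shared grids. Section 4.4 gives lower bounds, and Section 4.5 counts arithmetic operations. All proofs are in Appendix A.

### 4.1 Reduction to Integer Arithmetic

Let

$$H(t)=\frac1{k!}\sum_{j=0}^k(-1)^j\binom kj\sigma_k(kt-j).$$

This is the distribution function of the mean of $k$ independent uniform variables on $[0,1]$. So $H$ is continuous and nondecreasing, equals 0 for $t\le0$, and equals 1 for $t\ge1$.

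A *circuit* is a layered network with affine output, in which each gate applies $t$, $t^2$ or $H(t)$ to an affine function of the preceding layer. Its *size* is the number of gates plus the number of nonzero weights.

**Lemma 1 (Circuits as PowerMLPs).** *For $k\ge2$, a circuit of depth $D$, width $W$ and size $P$ equals a ReLU-$k$ MLP in $\mathcal P_{O(D),O(W),k,O(P)}$. For $k=1$, it is a locally uniform limit of members of $\mathcal P_{O(D),O(W),1,O(P)}$.*

We describe circuits by *programs*. A program has real registers and a fixed sequence of steps. Each step overwrites one register with $c_0+c_1y+c_2z$, $yz$ or $H(y)$, where $y,z$ are registers and the $c_i$ are real constants. Since $4yz=(y+z)^2-(y-z)^2$, a program with $D$ steps and $V$ registers is a circuit of depth $O(D)$, width $O(V)$ and size $O(DV)$.

When the inputs range over a finite set, a program can perform the following operations exactly, with $O(1)$ registers.

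- **Testing.** We have $\mathbf 1[y\ge c]=H(1+K(y-c))$ for a large enough constant $K$.
- **Dividing.** Let $c>0$ be a constant and $0\le y<2^mc$. For $j=m-1,\dots,0$, test whether $y\ge2^jc$, and subtract $2^jc$ times the answer. In $O(m)$ steps this gives $\lfloor y/c\rfloor$, its bits one after another, and the remainder.
- **Reading and writing.** For integers $X_0,\dots,X_{a-1}$, define the *word* $\langle X\rangle=\sum_iX_i2^{Ci}$. If all entries lie in $[2^C]$, division reads them from the top down in $O(C)$ steps each. Adding an entry at any position takes one step.

**Definition 3 (Term System).** A term system with lengths $\beta<C$ has sources $X_i\in[2^\beta]$, a set of targets, and a list of terms. Each term has a source $i$, a target, a threshold $T\in[2^\beta]$, and integer coefficients $c_0,\dots,c_k$. Its value is

$$\mathbf 1[X_i\ge T]\sum_{r=0}^kc_rX_i^r .$$

The output $Z_q$ is the sum of the terms with target $q$. We require at most $2^C$ each of sources, targets and terms, and

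$$\sum_{\text{terms}}\ \sum_{r=0}^k|c_r|\,2^{\beta r}<2^{C-1}.\tag{1}$$

An *$a$-block* is a term system with at most $a$ sources and at most $a$ targets. To *evaluate* it is to compute $\langle Z\rangle$ from $\langle X\rangle$.

Each KAN node will supply two sources, one coding its value $x$ and one coding $b(x)$. Given $1\le a\le w$, divide the nodes of each layer into consecutive groups of $a$, the last possibly smaller. Each layer then has at most $2\lceil w/a\rceil$ source groups and $\lceil w/a\rceil$ target groups.

**Lemma 2 (Reduction to Blocks).** *Let $f\in\mathcal K^M_{d,w,k,G,p}$. Each layer of $f$ can be assigned a term system with $O(p)$ terms and common lengths $\beta<C=O(\lambda)$, so that the following hold.*

1. *If $f$ has shared grids, each source has at most $G+2k+2$ distinct thresholds.*
2. *Suppose the terms of each layer are partitioned into at most $U$ blocks, each joining one source group to one target group. Suppose each block can be evaluated in $D$ steps with $V$ registers. Then $f$ is uniformly within $\varepsilon/2$ of a circuit of depth $O(d(D+a\lambda))$ and width $O(UV+w/a)$, whose size is at most a constant times the product of these two bounds.*

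### 4.2 PowerMLP Can Compress Every KAN

Choose distinct primes and regard an integer as the vector of its residues. One addition or multiplication then acts on all residues at once. A comparison is a polynomial in the bits of its arguments, so about $\sqrt S$ terms can be evaluated simultaneously. We schedule $S$ terms into about $\sqrt S$ such rounds, and separate the residues only after the last round.

**Lemma 3 (Arbitrary Thresholds).** *An $a$-block with $S$ terms can be evaluated in $O((a+\sqrt S)C^3)$ steps with $O(C)$ registers.*

Running several blocks in parallel trades parameters for depth.

**Theorem 4 (Square-Root Conversion).** *Let $Q=w^2+p$. For every integer $1\le L\le w+\sqrt p$,*

$$\mathcal K^M_{d,w,k,G,p}\ \subset_\varepsilon\ \mathcal P_{O(d\lambda^3L),\ O(\lambda Q/L^2),\ k,\ O(d\lambda^4Q/L)} .$$

*In particular, width $O(\lambda)$ and $O(d\lambda^4(w+\sqrt p))$ nonzero parameters suffice. For $k\ge2$, the approximating network is a ReLU-$k$ MLP.*

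### 4.3 A Sharper Bound for Shared Grids

With shared grids no primes are needed. We shift each long constant until the wanted digits reach the units position, add the shifted constants, and extract digits from the sum alone.

**Lemma 5 (Shared Thresholds).** *An $a$-block in which each source has at most $g$ distinct thresholds can be evaluated in $O(a\sqrt{gC}+aC)$ steps with $O(1)$ registers.*

**Theorem 6 (Conversion for Shared Grids).** *Let $Q=w^2(G+\lambda)\lambda$ and $\lambda\le L\le\sqrt Q$. Every $f\in\mathcal K^M_{d,w,k,G,p}$ with shared grids is uniformly within $\varepsilon$ of a member of*

$$\mathcal P_{O(dL),\ O(Q/L^2),\ k,\ O(dQ/L)} .$$

*In particular, constant width and $O\big(dw\sqrt{(G+\lambda)\lambda}\big)$ parameters suffice. The network can be taken to be a ReLU-$k$ MLP if $k\ge2$ or if $f$ is spline-only.*

### 4.4 The Square Root Is Optimal

In the next theorem the architecture of the PowerMLP may depend on the function being approximated. Its width is unrestricted, and so is its depth except in part (d).

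**Theorem 7 (Lower Bounds).** *Let $E=1$, $w\ge\max(n,2)$, and $N=(w-1)^2g$ for an integer $1\le g\le\lceil G/(k+1)\rceil$. There is a family of spline-only KANs with shared grids, depth 4, width $w$, scale $O(N)$ and $O(N)$ nonzero parameters, with the following property. Suppose every member is within $\varepsilon$ of a PowerMLP of order $k$ with at most $P$ nonzero parameters.*

*(a) If these PowerMLPs are ReLU-$k$ MLPs, with arbitrary real weights, then*

$$P=\Omega\Big(\min\Big\{N,\sqrt{N\log(1/\varepsilon)}\Big\}\Big).$$

*(b) If they may use $b$, and their parameters and node values on the cube are bounded in absolute value by $A\ge2$, then*

$$P=\Omega\left(\min\left\{N,\sqrt{\frac{N\log(1/\varepsilon)}{\log\big(N\log(A/\varepsilon)\big)}}\right\}\right).$$

*(c) If they equal the KANs exactly on the cube, then $P\ge N$.*

*(d) If they are ReLU-1 MLPs of depth at most $D$, then $PD=\Omega(N/\log^2(2N))$.*

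By (b), the exponent $1/2$ cannot be lowered by using the SiLU branch, even with numbers as large as $2^{\mathrm{poly}(N)}$. By (d), for ordinary ReLU networks and fixed $d\ge4$, the whole tradeoff in Theorem 6 is optimal up to powers of $\lambda$.

**Corollary 8 (Optimal Parameter Count).** *Fix $k\ge2$ and $d\ge4$, and let constants depend also on $d$. Let $E=1$, $w\ge\max(n,2)$ and $M=cw^2G$, where $c$ is a sufficiently large constant. Consider the least number of nonzero parameters with which ReLU-$k$ MLPs approximate every member of a class to within $\varepsilon$.*

1. *For $\mathcal K^M_{d,w,k,G,p}$ with $cw^2\le p\le cw^2G$, this number lies between $\Omega(\sqrt p)$ and $O(\lambda^4\sqrt p)$.*
2. *For the shared-grid members with $p$ unrestricted, and $2^{-G}\le\varepsilon\le1/(5wG)$, it is*

$$\Theta\Big(w\sqrt{G\log(1/\varepsilon)}\Big).$$

### 4.5 Comparison of Computing Cost

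At the largest value of $L$ our networks are narrow, so the saving does not depend on ignoring zero weights. Counting all matrix entries gives $O(d\lambda^5(w+\sqrt p))$ in Theorem 4 and $O(dw\sqrt{(G+\lambda)\lambda})$ in Theorem 6. The same bounds hold for the number of arithmetic operations in a forward pass, which is the cost measure of Qiu et al. These operations act on very long numbers, so the bounds do not imply a speedup in fixed-precision hardware.

## 5 Conclusion

A dense KAN of fixed depth with $p$ parameters can require $\Omega(p)$ PowerMLP parameters for exact representation. Allowing an error $\varepsilon$ reduces this to $\sqrt p$ times logarithmic factors. For shared grids we determined the optimal count up to a constant, jointly in the width, the grid size and the accuracy.

**Limitations and Future Work.** Our results concern expressiveness and say nothing about training. The input dimension is fixed, as in the theorem of Qiu et al., because uniform accuracy uses $n+1$ parallel copies of the construction. We have not determined the best power of $\lambda$ for arbitrary grids, the best dependence on $d$, or whether the additive term $w$ is needed when $p\ll w^2$. We also leave open the optimality of the intermediate depths for $k\ge2$, and whether the bound $A$ can be removed from Theorem 7(b).

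## Appendix A: Proofs of Section 4

### A.1 Proofs of Section 4.1

**Proof of Lemma 1.** Let $k\ge2$. The polynomials $(t+j)^k$, $0\le j\le k$, span the polynomials of degree at most $k$. Also,

$$(t+j)^k=\sigma_k(t+j)+(-1)^k\sigma_k(-t-j).$$

So $t$ and $t^2$ are linear combinations of $O(1)$ neurons, as in Li, Tang and Yu (2020). The same holds for $H$ by definition. Since $\alpha=0$, these combinations can be absorbed into the next affine map.

For $k=1$, the gates $t$ and $H$ are still exact. Since $b''(1)>0$,

$$t^2=\lim_{h\to0}\frac{b(\sigma_1(1+ht))+b(\sigma_1(1-ht))-2b(1)}{h^2b''(1)}$$

locally uniformly. Use two PowerMLP layers for each circuit layer. The first computes the required $\sigma_1$ neurons and has $\alpha=0$. The second applies $b$ where needed, and copies the other neurons through $\sigma_1$, which is possible because they are nonnegative. Each gate is now an affine function of $O(1)$ nodes, which is absorbed into the next affine map. All gates are continuous, so the network converges locally uniformly to the circuit as $h\to0$. ∎

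**Proof of Lemma 2.**

**Step 1: Codes.** Put $\Lambda=3wM$. Since $|b'|\le2$, each layer is $\Lambda$-Lipschitz in the maximum norm, and $\|\Phi_\ell(0)\|\le\Lambda$. Hence all node values on the cube are bounded by $(2\Lambda)^dM$.

Let $R$ be the least power of two with $R\ge(2\Lambda)^dM+3$. Let $\delta$ be the greatest power of two with $(3\Lambda)^d\delta\le\varepsilon/2$. Define $\beta$ by $2^\beta=2R/\delta$, so that $\beta=O(\lambda)$. An integer $X\in[2^\beta]$ codes the number $\xi(X)=\delta X-R$.

**Step 2: Basis Function.** Let $x=\xi(X)$ with $|x|\le R-2$. One test and one product give $y=|x|$. We have

$$b(x)=\frac{x-y}{2}+\frac{y}{1+e^{-y}} .$$

Compute $z=(1-y/2^\beta)^{2^\beta}\in[0,1]$ by $\beta$ squarings. From $e^y\ge(1+y/2^\beta)^{2^\beta}$ and Bernoulli's inequality,

$$0\le e^{-y}-z\le y^2e^{-y}2^{-\beta}\le2^{-\beta}.$$

The sum $\frac12\sum_{j<\beta}((1-z)/2)^j$ is within $2^{-\beta}$ of $1/(1+z)$. So we obtain $b(x)$ with error at most $2R2^{-\beta}=\delta$. Since $|b(x)|\le|x|$, rounding down gives a code $X'\in[2^\beta]$ with

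$$|\xi(X')-b(\xi(X))|\le2\delta .$$

This takes $O(\lambda)$ steps and $O(1)$ registers.

**Step 3: Spline Function.** Fix a layer. A spline $\psi$ with $m\ge1$ nonzero coefficients has at most $(k+2)m$ breakpoints. These cut $[2^\beta]$ into runs of consecutive integers, with a run starting at 0 and at the first code at or above each breakpoint.

On each run, $\psi(\xi(X))/\delta$ agrees with a polynomial of degree at most $k$. It therefore agrees with its Lagrange interpolant at the first $k+1$ points of the run, or at all its points if there are fewer. The interpolation points are distinct integers below $2^\beta$, and the values are bounded by $M(1+R)/\delta$. So the interpolant has coefficients bounded by $2^{O(\lambda)}$.

Taking differences of consecutive interpolants writes $\psi(\xi(X))/\delta$ as a sum of terms with real coefficients, one for each run. The threshold of a term is the first point of its run. For each $u\ne0$, the function $u\,\xi(X')/\delta$ is one further term, with threshold 0. The layer thus has $S=O(\min\{p,w^2G\})$ terms. A grid has $G+2k+1$ knots, which proves assertion 1.

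Choose an integer $\zeta=O(\lambda)$, $\zeta\ge0$, with $2^\zeta\ge S(k+1)2^{k\beta}$ for every layer. Multiply each coefficient by $2^\zeta$ and round it to an integer. The rounding changes $2^{-\zeta}Z_q$ by at most 1. Some $C=O(\lambda)$ with $C>\beta+\zeta$ now satisfies Definition 3 for every layer.

Define the next code by $X_q^+=\lfloor2^{-\zeta}Z_q\rfloor+R/\delta$. The rounding, the floor and Step 2 together give

$$|\xi(X_q^+)-\Phi_\ell(\xi(X))_q|\le\delta+\delta+2wM\delta\le2\Lambda\delta .$$

Suppose the input codes have error at most $\delta$. By induction, the error after $\ell$ layers is at most $(3\Lambda)^\ell\delta\le\varepsilon/2$. In particular, all coded node values stay in $[-R+2,R-2]$, as Step 2 requires.

**Step 4: The Circuit.** For each group of nodes keep the two words $\langle X\rangle$ and $\langle X'\rangle$. Run the programs of all blocks of a layer side by side, padded to $D$ steps. One affine layer adds the outputs that belong to each target group, and adds $2^\zeta R/\delta$ to each entry.

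The entry $Z_q+2^\zeta R/\delta$ has quotient $X_q^+\in[2^\beta]$ on division by $2^\zeta$. It therefore lies in $[2^C]$ and can be read. For each target group, a program reads the entries, divides them by $2^\zeta$, applies Step 2, and writes the two new words. This takes $O(a\lambda)$ steps and $O(1)$ registers. After the last layer, apply $\xi$. The resulting circuit satisfies the stated bounds.

**Step 5: Real Inputs.** It remains to produce the input codes continuously. Put $\eta=1/(4(n+1))$. For each $s\in[n+1]$, set

$$y_i=\frac{x_i+R}{\delta}+\frac{s}{n+1}.$$

The code $\lfloor y_i\rfloor$ has error at most $\delta$. Attempt to compute it by division, replacing each test $\mathbf 1[t\ge0]$ by $H(1+t/\eta)$. This test is correct unless $-\eta<t<0$. Feed the results to a copy of the circuit from Steps 2 and 4, and call its output $f_s$. Also compute

$$\rho_s=1-H\Big(\sum_t\big(H(2+t/\eta)-H(t/\eta)\big)\Big),$$

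where $t$ ranges over the arguments of the tests in these $n$ divisions. Each summand is nonnegative, equals 1 on $[-\eta,0]$, and vanishes when $|t|\ge2\eta$.

If $\rho_s>0$, then every test was correct, so $|f_s-f|\le\varepsilon/2$. If every $y_i$ is at distance at least $2\eta$ from $\mathbb Z$, then by induction every test argument is some $y_i$ minus an integer, and so $\rho_s=1$. Each coordinate violates this distance condition for at most one $s$. Hence at every point of the cube some $\rho_s$ equals 1.

Start from $F=0$, and apply $F\leftarrow F+\rho_s(f_s-F)$ for $s=0,\dots,n$. After an index with $\rho_s=1$, we have $|F-f|\le\varepsilon/2$. Later updates preserve this by convexity. This step adds $O(\lambda)$ to the depth and multiplies the width by a constant. ∎

### A.2 Proofs of Section 4.2

**Proof of Lemma 3.** Assume $S\ge1$ and put $m=a+\lceil\sqrt S\rceil$. Then $\log m=O(C)$.

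**Step 1: Schedule.** Divide the terms of each target into as few *lanes* of at most $m$ terms as possible. There are at most $a+S/m\le m$ lanes. Within each lane, divide the terms of each source into *bundles* whose sizes are distinct powers of two.

Fix a size $2^e\le m$ and put $\Delta=\lfloor m/2^e\rfloor$. A lane has at most $\Delta$ bundles of this size, and their sources are distinct. Color the sources independently and uniformly with $\Delta$ colors, and give each bundle the color of its source. The probability that a given lane has at least $\kappa$ such bundles of a given color is at most

$$\binom\Delta\kappa\Delta^{-\kappa}\le\frac1{\kappa!}.$$

Choose $\kappa=O(C)$ with $\kappa!>m^2$. By a union bound, there is a coloring for which this happens for no lane and no color. Fix such a coloring for each $e$.

The bundles of size $2^e$ and of one color can then be divided into at most $\kappa$ *passes*, each containing at most one bundle from each lane. A pass consists of $2^e$ *rounds*, each taking one new term from every bundle of the pass. For each $e$ there are at most $\kappa\Delta2^e\le\kappa m$ rounds. There are $O(C)$ values of $e$, so there are $O(mC^2)$ rounds in all. The schedule does not depend on $X$.

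**Step 2: Loading a Pass.** Give each lane $l$ its own prime $\pi_l$ with $2^C<\pi_l\le2^{O(C)}$. Chebyshev's estimate provides enough primes. Put $\Pi=\prod_l\pi_l$, so that $\log\Pi=O(mC)$. By the Chinese remainder theorem, every integer vector indexed by lanes has a *representative* in $[\Pi]$, congruent to its $l$-th entry modulo each $\pi_l$.

For a given pass, let $\iota_i$ represent the indicator vector of the lanes whose bundle in that pass has source $i$. At the start of the pass, fill $\beta$ registers with

$$\hat X_j=\sum_i\mathrm{bit}_j(X_i)\,\iota_i,\qquad j\in[\beta],$$

where $i$ ranges over the sources of the pass's color. In every lane that takes part, $\hat X_j$ is congruent to bit $j$ of the appropriate source.

To do this efficiently, for each $e$ first rewrite a copy of $\langle X\rangle$ with its entries sorted by color. Then split off the subwords of the colors one at a time, as they are needed. Both tasks take $O(aC)$ steps. Each pass reads a copy of the subword of its own color, and adds each bit times $\iota_i$ to the relevant register. Each source is read in at most $\kappa$ passes for each $e$. So all the reading takes $O(aC^3)$ steps. Clearing the registers takes $O(C)$ steps per pass.

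**Step 3: Executing a Round.** Let the constants $\hat T_j$ and $\hat c_r$ represent, lane by lane, the threshold bits and the coefficients of the terms in this round. Use zeros in idle lanes. Start from $\mu=1$, and for $j=0,\dots,\beta-1$ apply

$$\mu\leftarrow\hat X_j(1-\hat T_j)+\big(1-(\hat X_j-\hat T_j)^2\big)\mu .$$

On actual bits, this leaves $\mu$ unchanged when the two bits agree, and sets $\mu$ to the source bit when they differ. The most significant disagreement is processed last. So in each active lane the final $\mu$ is congruent to $\mathbf 1[X_i\ge T]$.

Now update an accumulator $Y$, which is zero before the first round, by

$$Y\leftarrow Y+\mu\sum_{r=0}^k\hat c_r\Big(\sum_j2^j\hat X_j\Big)^r .$$

All of this is ordinary integer arithmetic, with no modular reduction. A round takes $O(C)$ steps, so all rounds take $O(mC^3)$.

At the end, $Y\equiv z_l\pmod{\pi_l}$, where $z_l$ is the sum of the terms in lane $l$. By (1), $|z_l|<2^{C-1}$. Since $0\le\hat X_j\le a\Pi$, each update of $\mu$ multiplies $1+|\mu|$ by at most $(a\Pi)^{O(1)}$. As $\mu$ is reset in every round, $\log(1+|Y|)=O(mC^2)$.

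**Step 4: Decoding.** Add $2^{C-1}$ to $Y$, together with a fixed multiple of $\Pi$ that makes it nonnegative, and reduce modulo $\Pi$. This takes $O(mC^2)$ steps. The residue of the result modulo $\pi_l$ is exactly $z_l+2^{C-1}$, since this number lies in $[2^C]$.

Suppose the lanes are partitioned into sets whose primes have products $\Pi_1,\dots,\Pi_t$. Suppose also that one register holds

$$\sum_{j=1}^t y_j\,\Pi_1\cdots\Pi_{j-1},$$

where $y_j\in[\Pi_j]$ is the residue modulo $\Pi_j$. Initially this holds with $t=1$. Read $y_t,\dots,y_1$ by division. Reduce each $y_j$ modulo the products for the two halves of its set, leaving singletons unchanged. Write the results into a second register in the same format.

Such a sweep takes $O(\sum_j\log\Pi_j)=O(mC)$ steps and $O(1)$ registers. After $\lceil\log m\rceil$ sweeps all sets are singletons. A final sweep reads each $z_l$ and adds $z_l2^{Cq}$ to the output, where $q$ is the target of lane $l$. The output is $\langle Z\rangle$. ∎

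**Proof of Theorem 4.** Take $a=\min(L,w)$. For each pair of a source group and a target group, divide its terms into as few blocks of at most $L^2$ terms as possible. Since $L^2\le2Q$, the number of blocks in a layer is at most

$$2\lceil w/a\rceil^2+O(p/L^2)=O(Q/L^2).$$

Likewise $w/a=O(Q/L^2)$. By Lemma 3, each block takes $O(L\lambda^3)$ steps and $O(\lambda)$ registers. Apply Lemma 2 and then Lemma 1, allowing a further error of $\varepsilon/2$ when $k=1$. The particular case is $L=\lfloor w+\sqrt p\rfloor$. ∎

### A.3 Proofs of Section 4.3

**Proof of Lemma 5.**

**Step 1: One Remainder for the Whole Block.** List the distinct thresholds of source $i$ in increasing order as $T_{i,1},T_{i,2},\dots$, and extend the list by copies of $2^\beta$. Let $\nu_i\le g$ be the number of entries that are at most $X_i$. For $\nu\ge0$, let $A_{i,r,\nu}$ be the sum of $2^{Cq}c_r$ over the terms with source $i$ whose threshold is among the first $\nu$ entries. Here $q$ is the target of the term. Then

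$$\langle Z\rangle=\sum_{i,r}X_i^rA_{i,r,\nu_i}.$$

By (1), both $|\langle Z\rangle|$ and every $|A_{i,r,\nu}|$ are less than $2^{aC}$.

Put $J=\lceil\sqrt{g/C}\rceil$ and $K=a(k+1)2^{(a+k)C+3}$. Write $\nu_i=h_iJ+j_i$ with $j_i\in[J]$. Define

$$\theta_{i,r,h}=\sum_{j\in[J]}A_{i,r,hJ+j}K^{-j},\qquad Y=\sum_{i,r}X_i^rK^{j_i}\theta_{i,r,h_i}.$$

The number $K^{j_i}\theta_{i,r,h_i}$ is the sum of an integer multiple of $K$, the wanted entry $A_{i,r,\nu_i}$, and a tail of absolute value at most $2^{aC+1}/K$. Each $X_i^r$ is an integer between $0$ and $2^{kC}$. Therefore

$$Y\in K\mathbb Z+\langle Z\rangle+[-\tfrac14,\tfrac14],\qquad|Y|\le K^J/4 .$$

Since $K$ is even and $|\langle Z\rangle|<K/2$, it follows that

$$\langle Z\rangle=\Big(\big\lfloor Y+K^J+\tfrac K2+\tfrac12\big\rfloor\bmod K\Big)-\tfrac K2 .$$

Two divisions compute this in $O(J\log K)=O(aJC)$ steps.

**Step 2: Computing $Y$.** Read the sources one at a time. For any table of constants $F(0),F(1),\dots$,

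$$F(h_i)=F(0)+\sum_{h=1}^{\lfloor g/J\rfloor}\mathbf 1[X_i\ge T_{i,hJ}]\,\big(F(h)-F(h-1)\big).$$

So in $O(1+g/J)$ steps we obtain the $k+1$ numbers $\theta_{i,r,h_i}$ and the word with entries $T_{i,h_iJ+1},\dots,T_{i,h_iJ+J-1}$.

Exactly $j_i$ of these thresholds are at most $X_i$. Read them in turn, and for each threshold $T$ apply

$$\theta\leftarrow\theta+(K-1)\,\mathbf 1[X_i\ge T]\,\theta$$

to all $k+1$ numbers. This multiplies them by $K^{j_i}$ in $O(JC)$ steps. Finally, multiply the $r$-th number by $X_i^r$ and add it to $Y$.

The total is $O(a(g/J+JC))=O(a\sqrt{gC}+aC)$ steps, with $O(1)$ registers. ∎

**Proof of Theorem 6.** If $L\le w\lambda$, take $a=\lceil L/\lambda\rceil$ and $g=\lambda$. Otherwise, take $a=w$ and $g=\lceil L^2/(w^2\lambda)\rceil$. In both cases,

$$a\le w,\qquad\lambda\le g\le G+\lambda,\qquad a^2g\lambda=\Theta(L^2).$$

Split the thresholds of each source into $O((G+\lambda)/g)$ sets of size at most $g$. For each pair of groups, let the $j$-th block contain the terms whose threshold lies in the $j$-th set of its source. The number of blocks, and also $w/a$, is

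$$O\Big(\frac{w^2(G+\lambda)}{a^2g}\Big)=O(Q/L^2).$$

By Lemma 5, each block takes $O(L)$ steps and $O(1)$ registers. Also $a\lambda=O(L)$. Lemmas 2 and 1 give the stated bounds.

It remains to avoid $b$ when $k=1$ and $f$ is spline-only. In that case Step 2 of Lemma 2 is omitted. In Lemma 5, multiply by $X_i$ one bit at a time, which takes $O(C)$ steps per source. Every remaining product has the form $\rho y$ with $0\le\rho\le1$. Replace it by

$$\sigma_1\big(y-K'(1-\rho)\big)-\sigma_1\big(-y-K'(1-\rho)\big),$$

where the constant $K'$ bounds $|y|$ on the cube. Such constants can be chosen successively, by continuity. This expression equals $\rho y$ when $\rho\in\{0,1\}$, and otherwise lies between 0 and $y$. So all computations on valid codes are unchanged, and the convexity argument in Step 5 of Lemma 2 still applies. ∎

### A.4 Proofs of Section 4.4

**Proof of Theorem 7.**

**Step 1: A KAN with $N$ Free Values.** Put $m=w-1$. Write each $z\in[N]$ as $z=mgq+gi+h$, with $q,i\in[m]$ and $h\in[g]$. Call $(z/N,0,\dots,0)$ a *test point*. Given any table $F(q,i,h)\in[0,1]$, we build a KAN that takes these values at the test points.

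We use two kinds of edge.

- Let $\mathcal A$ be affine and let $I=[t_0,t_1]$ have length at least 1. Space all other knots by $1/k$. Section 3.1 gives a spline with at most $k+1$ nonzero coefficients that equals $\mathcal A$ on $I$ and vanishes outside $(t_0-1,t_1+1)$. Call it $\mathcal A$ *cut off to* $I$.
- On the grid $t_j=j/(k+1)-1/2$, the B-spline $B_{(k+1)h}$ is positive exactly on $(h-\frac12,h+\frac12)$. It is available for every $h\in[g]$, because $(k+1)(g-1)\le G-1$. So for each $q,i$ there is a spline $\psi_{q,i}$ that equals $F(q,i,h)$ at each $h\in[g]$ and vanishes at all other integers. It has at most $g$ nonzero coefficients, each $O(1)$.

At the test point indexed by $z$, the four layers act as follows.

1. Affine edges cut off to $[0,1]$ compute $y_j=z-jmg$ for $j\in[m]$.
2. The constant 1 cut off to $[0,N]$ equals $\mathbf 1[y_j\ge0]$ at $y_j$, and $q=\sum_{j=1}^{m-1}\mathbf 1[y_j\ge0]$. So edges cut off to $[0,N]$ compute $q$, together with the $m$ numbers $y'_{i'}=y_0-mgq-gi'=(i-i')g+h$.
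3. Using affine edges cut off to $[0,m]$ from the node $q$, compute for each $q'\in[m]$
$$y''_{q'}=2(q-q')+\sum_{i'}\psi_{q',i'}(y'_{i'})=2(q-q')+F(q',i,h).$$
4. Apply the identity cut off to $[0,1]$ to each $y''_{q'}$, and add. If $q'\ne q$, then $y''_{q'}\notin(-1,2)$. So the output is $F(q,i,h)$.

This KAN has shared grids, width $w$, $O(N)$ nonzero parameters and scale $O(N)$. Letting $F$ vary gives the family.

**Step 2: Architectures, and Parts (c) and (d).** At the test points, only the first input matters. A hidden node with no nonzero incoming parameter has value zero and can be deleted, because $b(0)=0$. So we may assume there are at most $P$ hidden nodes, in topological order. Each parameter is located by its type, its source and its target. Hence at most $(3(P+1)^2)^P$ architectures, each with $P$ real parameters, cover all cases.

For each architecture, the map from the parameters to the $N$ test values is locally Lipschitz. If $P<N$, its image has measure zero, and finitely many such images cannot cover $[0,1]^N$. This proves (c).

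A ReLU architecture with $P$ parameters and depth $D$ has VC dimension $O(PD\log(2P))$ (Bartlett et al. 2019). Thresholding the approximations at $1/2$ realizes all $2^N$ binary tables. By Sauer's lemma,

$$2^N\le(3(P+1)^2)^P\,(N+1)^{O(PD\log(2P))}.$$

This gives (d) when $P\le N$. When $P>N$, (d) is immediate.

**Step 3: Counting, and Part (a).** Consider networks in which $b$ is replaced by a fixed piecewise polynomial $\tilde b$, with at most $\Delta$ interval pieces of degree at most $\Delta$, where $\Delta\ge k+1$. Suppose these networks approximate every table to within $2\varepsilon$ at the test points. We claim that

$$P=\Omega\Big(\min\Big\{N,\sqrt{N\log(1/\varepsilon)/\log\Delta}\Big\}\Big).\tag{2}$$

Let $S=\lfloor1/(5\varepsilon)\rfloor$, and consider the $(S+1)^N$ tables with values in $\{0,1/S,\dots,1\}$. Since $2\varepsilon<1/(2S)$, each table is determined by comparing the outputs of its approximation with the levels $(j+\frac12)/S$, $j\in[S]$.

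Fix an architecture and a test point. There are at most $(2\Delta)^P$ ways to choose a piece of $\sigma_k$ and a piece of $\tilde b$ for every hidden node. For each choice, the following are polynomials in the parameters, of degree at most $(\Delta+1)^{P+1}$:

- the arguments of $\sigma_k$;
- the node values minus the breakpoints of $\tilde b$;
- the output minus the levels.

Over all test points and choices, there are at most $N(2\Delta)^P(P+P\Delta+S)$ such polynomials. Their signs determine, node by node, which pieces are really used. They therefore determine all the comparisons.

We use the following bound (Warren 1968; Goldberg and Jerrum 1995): $m'\ge P$ real polynomials of degree at most $D'\ge1$ in $P$ variables have at most $(8eD'm'/P)^P$ sign vectors in $\{-1,0,1\}^{m'}$. Sum it over the architectures and take logarithms. With $\tau=\log(S+1)=\Theta(\log(1/\varepsilon))$, we get

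$$N\tau=O\big(P^2\log\Delta+P\log(2N)+P\tau\big).$$

One of the three terms on the right is $\Omega(N\tau)$. So $P$ is at least a constant times one of $\sqrt{N\tau/\log\Delta}$, $N\tau/\log(2N)$ and $N$. The second of these is $\Omega(\sqrt{N\tau})$. This proves (2). Taking $\tilde b=0$ and $\Delta=k+1$ proves (a).

**Step 4: Basis Function, and Part (b).** We may assume $P\le N$. For each integer $\mu\ge1$, there is a piecewise polynomial $\tilde b$ with $\Delta=O(\mu)$ and $|b-\tilde b|\le2^{-\mu}$ on $\mathbb R$, obtained as follows. For $|x|\ge2\mu$, use $\sigma_1(x)$, whose error is at most $|x|e^{-|x|}\le e^{-\mu}$. On the strip $|\operatorname{Im}z|\le1$ we have $\operatorname{Re}e^{-z}>0$, so $b$ is analytic there and $|b(z)|\le|z|$. By Cauchy's estimate, Taylor polynomials of degree $O(\mu)$ about the midpoints suffice on the $4\mu$ unit intervals of $[-2\mu,2\mu]$.

Replace $b$ by $\tilde b$ in each approximating PowerMLP. Suppose that at a test point the earlier nodes have changed by at most $\eta\le1$. Then the old and new arguments of $\sigma_k$ at the next node are bounded by $2PA^2$. So that node changes by at most

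$$PA(2\eta+2^{-\mu})+k(2PA^2)^{k-1}PA\,\eta\le(PA)^{O(1)}(\eta+2^{-\mu}).$$

By induction, every node and the output change by at most $(PA)^{O(P)}2^{-\mu}$, provided this quantity is at most 1. It is at most $\varepsilon$ for some $\mu=O(N\log(NA)+\log(1/\varepsilon))$. So (2) applies with $\log\Delta=O(\log(N\log(A/\varepsilon)))$, which proves (b). ∎

**Proof of Corollary 8.** For assertion 1, take $g=\lceil p/(c(k+1)w^2)\rceil$ in Theorem 7. Then $N=\Theta(p)$, and for large $c$ the family lies in $\mathcal K^M_{d,w,k,G,p}$. Part (a) gives the lower bound. Since $w\le\sqrt p$, Theorem 4 gives the upper bound.

For assertion 2, the hypotheses give $\lambda=\Theta(\log(1/\varepsilon))=O(G)$. So Theorem 6 gives the upper bound. For the lower bound, take $g=\lceil G/(k+1)\rceil$ in Theorem 7(a). Then $N=\Theta(w^2G)$ and $\log(1/\varepsilon)=O(N)$, so $P=\Omega(w\sqrt{G\log(1/\varepsilon)})$. ∎
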